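# A short proof of the rate of convergence for penalized wavelet monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give an elementary proof of the risk bound stated by Antoniadis, Bigot and Gijbels for their $\ell_1$-penalized monotone wavelet estimator. The design is equidistant, the errors are Gaussian and the universal threshold is used. Over the nondecreasing functions in a Besov ball of smoothness $r>1/2$ we obtain the rate $(\log n/n)^{2r/(2r+1)}$, slightly better than the one originally stated. If discrete and continuous wavelet coefficients are identified, as in the original paper, the proof reduces to the triangle inequality, one Gaussian integral and one geometric series. For bounded, compactly supported wavelets, a telescoping sum makes this identification unnecessary. No duality, optimality condition or earlier risk bound is used.

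*Key words and phrases:* Basic inequality; Besov spaces; Monotonicity; Sampled data; Universal threshold; Wavelets.

*AMS subject classifications:* Primary 62G08; secondary 62G20.

## 1 Introduction

Many regression curves are known to be increasing while their smoothness is unknown. Wavelet thresholding adapts to the smoothness, but the fitted curve need not be monotone. Antoniadis, Bigot and Gijbels [1] therefore minimize the penalized criterion behind soft thresholding over monotone fits only. Their main result, Theorem 4.1 of [1], states that the maximum risk of this estimator over the Besov ball $B^r_{1,1}(C)$, $r>1/2$, is $O(n^{-2r/(2r+1)}\log n)$.

The argument in [1] derives optimality conditions and a dual problem, uses them to compare the constrained fit with soft thresholding, and then quotes the risk bound of Antoniadis and Fan [2]. It leaves two points open. First, the comparison ends with a remainder of order $\sqrt{\log n/n}$, which is larger than the announced rate for every $r>1/2$. Second, discrete wavelet coefficients are replaced by $\sqrt n$ times the continuous ones without an error bound. We refer throughout to the 2005 technical report, and we know of no complete proof of the theorem elsewhere.

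Our proof makes no comparison with soft thresholding. It uses one property of the estimator: its criterion value is at most that of the true coefficient vector. This is the *basic inequality* of the Lasso literature, see Bühlmann and van de Geer [4], and we claim no novelty for it. The closest earlier results are the Lasso bounds with an $\ell_1$ tail term in Sun and Zhang [12], Negahban, Ravikumar, Wainwright and Yu [10] and Dalalyan, Hebiri and Lederer [6]. These are stated in probability, without a shape constraint, and for penalties above the universal threshold.

Convex constraints are allowed by Koltchinskii, Lounici and Tsybakov [9] and by Bellec, Lecué and Tsybakov [3], who reach the expected risk through Gaussian concentration. Their fast rates need a larger penalty and a sparse approximation inside the constraint set, whereas truncating a wavelet series may destroy monotonicity. Oymak and Hassibi [11] allow any penalty level, but their bound involves the subdifferential at the true vector and gains nothing from coefficients that are small but nonzero.

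We avoid these tools by bounding the basic inequality one coordinate at a time. The noise exceeding the threshold then appears as the quantity $E(|z|-\lambda)_+^2$, familiar from Donoho and Johnstone [7]. The passage from continuous coefficients to sampled data was studied, without shape constraints, by Donoho and Johnstone [8]. Here monotonicity permits a short direct argument.

Section 2 recalls the estimator. Section 3 states the theorem and the two propositions behind it, and Section 4 contains some remarks. Appendix A lists the standard properties of wavelet bases that we use. All proofs are in Appendix B.

## 2 Description of the estimator

The data are
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$
where $f:[0,1]\to\mathbb R$ is nondecreasing, $\sigma>0$, the $\epsilon_i$ are independent standard normal variables and $n=2^J\ge4$. We write $\mathbf f=(f(x_1),\dots,f(x_n))^T$ and $b_+=\max(b,0)$.

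Let $(\psi_{jk})_{j\ge j_0}$, with $0\le j_0<J$, be a fixed orthonormal wavelet basis of $L^2([0,1])$. The coarsest scaling functions are counted in level $j_0$, so level $j$ has at most $2^{j+1}$ elements. Let $W_n$ be the associated $n\times n$ orthogonal matrix, with rows indexed by the pairs $(j,k)$, $j<J$. Put
$$\beta_{jk}=\int_0^1 f\psi_{jk},\qquad \boldsymbol\theta=W_n\mathbf f,\qquad \hat{\mathbf d}=W_n\mathbf y=\boldsymbol\theta+\mathbf z .$$
By orthogonality the components of $\mathbf z$ are $N(0,\sigma^2)$. The criterion, with the universal threshold, is
$$F(\mathbf t)=\tfrac12\|\mathbf t-\hat{\mathbf d}\|_2^2+\lambda\|\mathbf t\|_1,\qquad \lambda=\sigma\sqrt{2\log n}. \tag{2.2}$$
Being strictly convex and coercive, $F$ has a unique minimizer $\hat{\boldsymbol\theta}^c$ on the closed convex set of those $\mathbf t$ for which $W_n^T\mathbf t$ has nondecreasing components. The estimator of [1] is $\hat{\mathbf f}^c=W_n^T\hat{\boldsymbol\theta}^c$. Since $\boldsymbol\theta$ belongs to this set,
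$$F(\hat{\boldsymbol\theta}^c)\le F(\boldsymbol\theta). \tag{2.3}$$

## 3 Asymptotic properties

The risk of the estimator is
$$R(\hat f^c,f)=n^{-1}E\|\hat{\mathbf f}^c-\mathbf f\|_2^2=n^{-1}E\|\hat{\boldsymbol\theta}^c-\boldsymbol\theta\|_2^2 .$$
As in [1], for $1\le p,q\le\infty$ the Besov ball $B^r_{p,q}(C)$ is defined by
$$\sum_{j\ge j_0}\Big(2^{j(r+1/2-1/p)}\|\boldsymbol\beta_{j\cdot}\|_p\Big)^q<C, \tag{3.1}$$
with the usual supremum when $q=\infty$.

The ball is described by $\boldsymbol\beta$, while the data involve $\boldsymbol\theta$. Either of the following conditions links the two.

**(a)** The array $n^{-1/2}\boldsymbol\theta$ also satisfies (3.1), over the levels $j<J$ and with a fixed constant $C'$ in place of $C$.

**(b)** The basis is built from bounded, compactly supported wavelets, by periodization or by the boundary correction of Cohen, Daubechies and Vial [5].

Condition (a) follows from the working convention of [1] that $\theta_{jk}$ is of the order of $\sqrt n\beta_{jk}$. Condition (b) makes no such assumption, and it covers the symlets used in [1].

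We write $A\lesssim B$ when $A\le cB$ with $c$ depending only on $r,p,q,C,C',\sigma$ and the basis.

**Theorem 3.1** *Let $r>1/2$ and $1\le p,q\le\infty$. Under either (a) or (b), every nondecreasing $f\in B^r_{p,q}(C)$ satisfies*
$$R(\hat f^c,f)\lesssim\Big(\frac{\log n}{n}\Big)^{2r/(2r+1)}\le n^{-2r/(2r+1)}\log n .$$

The case $p=q=1$ gives Theorem 4.1 of [1]. The monotonicity of $f$ is not repeated in the statement of that theorem, but it is imposed in its proof, and an estimator that is always nondecreasing requires it.

The theorem is proved in Appendix B. Under (a) it needs only the following inequality, in which the coefficients are numbered $1,\dots,n$.

**Proposition 3.1** *Let $\hat{\mathbf d}=\boldsymbol\theta+\mathbf z$ with $z_i\sim N(0,\sigma^2)$, and let $F$ and $\lambda$ be as in (2.2). If an estimator $\tilde{\boldsymbol\theta}$ satisfies $F(\tilde{\boldsymbol\theta})\le F(\boldsymbol\theta)$, then for every nonrandom set $S$ of indices,*
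$$E\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\le16\lambda^2|S|+8\lambda\sum_{i\notin S}|\theta_i|+4\sigma^2 .$$

*Proof:* see Appendix B. □

The second proposition replaces the convention of [1] by an error bound.

**Proposition 3.2** *Assume (b) and $r>1/2$. There is a set $S_0$ of indices with $|S_0|\lesssim\log n$ such that every nondecreasing $f\in B^r_{p,q}(C)$ satisfies*
$$\sum_{j<J,\ (j,k)\notin S_0}|\theta_{jk}-\sqrt n\,\beta_{jk}|\ \lesssim\ f(x_{n-1})-f(x_1)\ \lesssim\ n^{1/(2r+1)} . \tag{3.2}$$

*Proof:* see Appendix B. □

Some exceptional set is unavoidable: raising the single value $f(1)$ changes $\boldsymbol\theta$ by an arbitrarily large amount and leaves $\boldsymbol\beta$ unchanged.

## 4 Concluding Remarks

The constraint on the estimator enters only through (2.3). Theorem 3.1 therefore remains true if further restrictions satisfied by $f$, such as concavity, are imposed on the fit. A fixed number of coarse coefficients may also be left unpenalized, since it suffices to include them in $S$.

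As in the proof in [1], the threshold involves the true $\sigma$. The effect of estimating $\sigma$ is not studied here.

## Appendix A

We collect here the properties of the bases in (b) that are used for Proposition 3.2. They are immediate from the construction, see [5]. At each level all but boundedly many functions are dilated translates of fixed, bounded, compactly supported functions. The remaining ones obey the same size bounds and are located at the end points. Let $\varphi_1,\dots,\varphi_n$ be the scaling functions at level $J$.

**(A1)** The $\varphi_i$ and the $\psi_{jk}$, $j<J$, are two orthonormal bases of the same space, and $W_n$ is the change of basis matrix, with entries $\int\psi_{jk}\varphi_i$.

**(A2)** We have $\|\psi_{jk}\|_\infty\lesssim2^{j/2}$, $\|\psi_{jk}\|_{L^1}\lesssim2^{-j/2}$ and $\|\varphi_i\|_{L^1}\lesssim n^{-1/2}$. At each level $j<J$, the support of $\varphi_i$ meets the supports of boundedly many $\psi_{jk}$.

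**(A3)** There are an integer $L\ge1$ and a bounded function $\phi$, both independent of $n$, such that $\phi$ vanishes outside $[-L,L]$, $\int\phi=1$, and $\varphi_i(x)=\sqrt n\,\phi(nx-i)$ for $L<i<n-L$.

## Appendix B. Proofs

**Proof of Proposition 3.1:** Put $\mathbf h=\tilde{\boldsymbol\theta}-\boldsymbol\theta$. Expanding the squares in $4F(\tilde{\boldsymbol\theta})\le4F(\boldsymbol\theta)$ and subtracting $\|\mathbf h\|_2^2$ from both sides gives
$$\|\mathbf h\|_2^2\le\sum_{i=1}^n\Big\{4z_ih_i+4\lambda\big(|\theta_i|-|\theta_i+h_i|\big)-h_i^2\Big\}.$$
By the triangle inequality, $|\theta_i|-|\theta_i+h_i|$ is at most $|h_i|$ and also at most $2|\theta_i|-|h_i|$. Use the first bound for $i\in S$ and the second for $i\notin S$. Since $4b|h_i|-h_i^2\le4b_+^2$ for every real $b$,
$$\|\mathbf h\|_2^2\le4\sum_{i\in S}(|z_i|+\lambda)^2+8\lambda\sum_{i\notin S}|\theta_i|+4\sum_{i\notin S}(|z_i|-\lambda)_+^2 .$$
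Now take expectations. We have $E(|z_i|+\lambda)^2\le(\sigma+\lambda)^2\le4\lambda^2$. The $N(0,\sigma^2)$ density $g$ satisfies $g(u+\lambda)\le e^{-\lambda^2/(2\sigma^2)}g(u)=g(u)/n$ for $u\ge0$, so
$$E(|z_i|-\lambda)_+^2=2\int_0^\infty u^2g(u+\lambda)\,du\le\sigma^2/n .$$
The result follows. □

In the next two proofs we put $a=1/(2r+1)<1/2$. We use (3.1) only through the following consequence of Hölder's inequality:
$$\|\boldsymbol\beta_{j\cdot}\|_1\lesssim2^{j(1-1/p)}\|\boldsymbol\beta_{j\cdot}\|_p\lesssim2^{-j(r-1/2)} . \tag{B.1}$$

**Proof of Proposition 3.2:** By (A1), the vector $(\theta_{jk}-\sqrt n\beta_{jk})_{j<J}$ equals $W_n\mathbf e$, where $e_i=f(x_i)-\sqrt n\int f\varphi_i$. By (A2), a column of $W_n$ has boundedly many nonzero entries at level $j$, each of size $\lesssim(2^j/n)^{1/2}$. Each column thus has $\lesssim\log n$ nonzero entries and $\ell_1$ norm $\lesssim1$.

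Let $S_0$ be the set of rows in which some column with $i\le L$ or $i\ge n-L$ is nonzero. Then $|S_0|\lesssim\log n$, and the sum in (3.2) is $\lesssim\sum_{L<i<n-L}|e_i|$. For these $i$, (A3) and monotonicity give
$$|e_i|=\Big|\int_{-L}^{L}\{f(x_i)-f(x_i+u/n)\}\phi(u)\,du\Big|\le\|\phi\|_{L^1}\{f(x_{i+L})-f(x_{i-L})\}.$$
The sum over $i$ telescopes to at most $2L\|\phi\|_{L^1}\{f(x_{n-1})-f(x_1)\}$. This proves the first inequality.

For the second, let $I=[0,1/n]\cup[1-1/n,1]$. By (A2),
$$n\int_I|\psi_{jk}|\lesssim2^{j/2}\min(1,n2^{-j})\le2^{j/2}(n2^{-j})^a .$$
Being monotone on $[0,1]$, $f$ is bounded, so its wavelet series converges to it in $L^2$. Monotonicity and (B.1) then yield
$$f(x_{n-1})-f(x_1)\le n\int_I|f|\le\sum_{j,k}|\beta_{jk}|\;n\int_I|\psi_{jk}|\lesssim n^a\sum_{j\ge0}2^{j(1-a-r)} .$$
The last series converges because $1-a=2r/(2r+1)<r$. □

**Proof of Theorem 3.1:** Let $m=(n/\log n)^a$, so that $\sqrt n\,m^{1/2-r}=m\sqrt{\log n}$. Under (a) put $S_0=\emptyset$, and under (b) take $S_0$ from Proposition 3.2. Let
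$$S=S_0\cup\{(j,k):2^j\le m\},\qquad\text{so that}\qquad|S|\lesssim\log n+m\lesssim m .$$
Under (a), the bound (B.1) holds for $n^{-1/2}\boldsymbol\theta$ itself. Under (b), we combine (B.1) with (3.2). In both cases, since $r>1/2$ and $n^a=m(\log n)^a$,
$$\sum_{(j,k)\notin S}|\theta_{jk}|\lesssim\sqrt n\sum_{2^j>m}2^{-j(r-1/2)}+n^a\lesssim m\sqrt{\log n}.$$
By (2.3), Proposition 3.1 applies to $\hat{\boldsymbol\theta}^c$ and gives
$$R(\hat f^c,f)\lesssim\frac{m\log n}{n}=\Big(\frac{\log n}{n}\Big)^{2r/(2r+1)} . \qquad\square$$
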